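\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\setenumerate[1]{label={(\alph{enumi})}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\rand}{\mathrm{rand}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lad}{\mathcal{L}_\eps}

\title{The Geometry of Near-Perfect Consistency in\\
Online Metric Matching with Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider online metric matching with a predicted server for each request. Ali showed that
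deterministic $(1+\eps)$-consistency forces robustness $\Theta_k(\eps^{1-k})$ on the worst
placement of $k$ servers, and asked which metrics force a high price. We prove a lower bound for
each placement separately, together with a nearly matching algorithm. For every server set $S$ in
a geodesic space and every $0<\eps\le1$, the optimal deterministic robustness satisfies
\[
\tfrac1{20}\,\Lambda_S(2/\eps-1)\le R_S(1+\eps)\le10\,\rho_S\,\Lambda_S(2/\eps+1).
\]
Here $\rho_S\le2k-1$ is the prediction-free ratio, and $\Lambda_S(q)$ measures the longest almost
geodesic sequence of servers whose length grows by a factor of at most about $q$ per step. A
variant holds in all metric spaces, with a further loss of order $\eps^2$ in the lower bound.

Without straight sequences the exponential price disappears. On ultrametrics, for $\eps\le1/2$,
the worst-case robustness is $\Theta(k/\eps)$ deterministically and $\Theta((\log k)/\eps)$ with
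randomisation. Deterministic robustness on ultrametrics stays polynomial if the cost may grow with
slope $2+\eps$ in the prediction error. Every fixed slope below $2$ makes it exponential in $k$
for small $\eps$. Finally, for fixed $k$ and $\eps\downarrow0$, the worst-case randomised
robustness is $((2/k)^k+o(1))\,\eps^{1-k}$, both on the line and in general metrics.
\end{abstract}

\section{Introduction}

An instance of online metric matching consists of a known set $S$ of $k$ servers in a metric
space $(X,d)$ and a sequence of $k$ requests. On arrival, a request is permanently assigned to an
unused server and pays its distance to that server. The total is compared with the cost $\OPT$ of
a cheapest perfect matching. The best deterministic ratio over all metrics is
$2k-1$~\cite{KP93,KMV94}.

In the model of Antoniadis, Coester, Eli\'a\v{s}, Polak and Simon~\cite{ACEPS23}, request $r_t$
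comes with a predicted server $p_t$. \emph{Consistency} is the ratio achieved when the predictions
form an optimal matching, and \emph{robustness} is the ratio achieved on all inputs.
Ali~\cite{Ali26} proved that deterministic consistency $1+\eps$ forces robustness
$1+2\sum_{j=1}^{k-1}(2/\eps)^j$ on the real line, and matched the leading term in every metric.
The hard instances place the servers on a line, roughly in geometric progression with ratio
$2/\eps$. The last open problem in~\cite{Ali26} asks for which metrics near-perfect consistency
forces robustness of larger order than $2k-1$.

Since the servers are known in advance, we ask this for each server set. Let $R_S(1+\eps)$ and
$R_S^\rand(1+\eps)$ be the optimal deterministic and randomised robustness at consistency
$1+\eps$ for the given pair $(X,S)$. Let $\rho_S$ and $\rho_S^\rand$ be the optimal ratios without
predictions. We show that one geometric obstruction determines $R_S$, up to a polynomial factor
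and a small change in $\eps$. This tells us on which server sets the worst-case bound can be
improved, and by how much.

\subsection{Results}

\paragraph{Every server set.}
A \emph{$q$-ladder with slack $E$} is a sequence of distinct servers $a_0,\dots,a_n$ such that,
with $D_j=d(a_0,a_j)$,
\begin{equation}\label{eq:ladder}
\sum_{j=1}^n d(a_{j-1},a_j)\le D_n+E
\qquad\text{and}\qquad
D_j\le q\,(D_{j-1}+E)\quad(1\le j\le n).
\end{equation}
The first condition says that the sequence is almost straight, and the second that it has no large
gap. The \emph{ladder number} $\Lambda_S(q)$ is the supremum of $D_n/E$ over all $q$-ladders. The
variant $\Lambda^*_S(q)\le\Lambda_S(q)$ counts only ladders for which $X$ contains suitable request
points (Definition~\ref{def:ladder}).

\begin{theorem}[characterisation; Theorems~\ref{thm:geodesic}, \ref{thm:arbitrary}
and~\ref{thm:upper}]\label{intro:main}
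Let $0<\eps\le1$. If $X$ is geodesic, then
\[
\frac1{20}\,\Lambda_S\!\left(\frac2\eps-1\right)\le R_S(1+\eps)
\le10\,\rho_S\,\Lambda_S\!\left(\frac2\eps+1\right).
\]
In an arbitrary metric space,
\[
\frac{\eps^2}{16}\,\Lambda^*_S\!\left(\frac2\eps-1\right)\le R_S(1+\eps)
\le10\,\rho_S\,\Lambda^*_S\!\left(\frac2\eps+1\right).
\]
\end{theorem}

In particular, a family of server sets admits deterministic robustness polynomial in $k$ for every
fixed $\eps$ if and only if $\Lambda_S^*(q)$ is polynomial in $k$ for every fixed $q$. The theorem
answers Ali's question up to the displayed losses. The factor $\rho_S$ cannot be removed from the
upper bounds (Remark~\ref{rem:rho}).

\paragraph{Ultrametrics and snowflakes.}
A \emph{snowflake} is a metric $d^p$, where $d$ is any metric and $0<p<1$. Snowflakes and
ultrametrics have only short ladders, however many distance scales they contain.

\begin{theorem}[linear price; Theorems~\ref{thm:sra} and~\ref{thm:ultra}]\label{intro:ultra}
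Let $0<\eps\le1/2$. The worst-case robustness over ultrametric spaces with $k$ servers is
$\Theta(k/\eps)$ for deterministic algorithms and $\Theta((\log k)/\eps)$ for randomised
algorithms. In every snowflake with exponent $p$, $R_S(1+\eps)=O_p(\rho_S/\eps)$.
\end{theorem}

Thus replacing the cost $|x-y|$ on the line by $|x-y|^{0.99}$ lowers the robustness from
$\Theta_k(\eps^{1-k})$ to $O(k/\eps)$. The price is also very sensitive to distortion. On the
line, the servers $0,\eps^{-1},\dots,\eps^{1-k}$ force robustness $\Omega(\eps^{1-k})$. Increasing
their distances by a factor of at most $1/(1-\eps)$ produces an ultrametric.

\paragraph{Inexact predictions.}
When the predicted labels are distinct, put $\eta=\sum_td(r_t,p_t)-\OPT$. We say that an algorithm
has \emph{slope $s$} if it pays at most $(1+\eps)\OPT+s\eta$ on all such inputs. A polynomial price
on ultrametrics does not require exact predictions, but it does require slope about $2$.

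\begin{theorem}[threshold at slope two; Theorems~\ref{thm:slopelb} and~\ref{thm:slopeub}]
For $0<\eps\le1$, every ultrametric space admits a deterministic algorithm with slope $2+\eps$ and
robustness $10k^2/\eps$. For $0<\theta\le1$ and $0<\eps\le\theta^2/4$, there is an ultrametric
space in which every deterministic algorithm with slope $2-\theta$ has robustness at least
$(\theta/(2\eps))^{k-1}$.
\end{theorem}

The deterministic algorithm of~\cite{Ali26} has slope $1+\eps$. For small $\eps$, this stronger
guarantee is therefore exponentially more expensive on ultrametrics than consistency alone.

\paragraph{Randomised algorithms.}
Ladders also obstruct randomised algorithms. Let $R_k^\rand$ be the supremum of $R_S^\rand$ over
all $k$-server sets in all metrics, and let $R_k^{\rand,\R}$ be the supremum on the line.

\begin{theorem}[randomised bounds; Theorems~\ref{thm:randladder} and~\ref{thm:constant}]
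If $X$ is geodesic, then for all $\eps>0$ and $q\ge1$,
\[
R_S^\rand(1+\eps)\ge\tfrac1{13}\min\bigl\{\Lambda_S(q),\,2^{1/(5\eps q)}\bigr\}.
\]
For every fixed $k\ge2$,
\[
\lim_{\eps\downarrow0}\eps^{k-1}R_k^{\rand,\R}(1+\eps)
=\lim_{\eps\downarrow0}\eps^{k-1}R_k^{\rand}(1+\eps)=(2/k)^k.
\]
\end{theorem}

For $k\ge3$, the bounds of~\cite{Ali26} leave this coefficient between $\frac5{16}(4k)^{2-k}$ and
the deterministic value $2^k$. In the limit, randomisation saves exactly a factor $k^k$.

\subsection{Techniques}

\paragraph{The lower bounds.}
We use Ali's adversary, which leads the algorithm away from one free server and can stop at any
time with a perfect input. Away from the line there is a new difficulty. Consistency constrains
the algorithm only if the predictions are \emph{exactly} optimal, whereas a ladder is only
approximately straight. We slide each request along a geodesic by the local defect of the ladder
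and certify optimality by a dual solution. The total displacement is a constant multiple of the
slack, whatever the number of servers.

\paragraph{The upper bounds.}
The predicted matching and the matching of a prediction-free baseline decompose into alternating
paths and cycles. We keep one free server on each path and give each path its own budget. When a
request joins two paths, the algorithm uses one of their two free servers. The budget rule ensures
that the part of a path beyond its free server has no large gap. Optimality of the predictions
makes this part almost straight, so it is a ladder.

\subsection{Related work}

The closest work is~\cite{Ali26}. We take from it the stopping instances, the analysis through the
time at which the distinguished server is used, and the idea of paying for deviations from an
$\eps$ fraction of the predicted cost. The combiners in~\cite{ACEPS23,CSW23,Ali26} switch between
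entire trajectories, while ours decides path by path. Following the discrepancy between two free
sets along an alternating path is a familiar tool, for example in the hybrid argument of Gupta and
Lewi~\cite{GL12}.

Christianson, Shen and Wierman~\cite{CSW23} proved an exponential price of near-perfect
consistency for metrical task systems. For the $k$-server problem, Chen, Liang, Wang and
Xin~\cite{CLWX26} abandon a prediction once its prefix is no longer a cheapest route to its
configuration. Our plausibility test is the analogue for matching. They also separate consistency
from a $(1+\eps)$ comparison with the predicted cost in that problem. Benomar and
Perchet~\cite{BP25} study trade-offs involving smoothness in other problems.

Without predictions, Nayyar and Raghvendra~\cite{NR17} determine $\rho_S$ for each server set up
to a factor $O(\log^2k)$. On the line, $\rho_S=O(\log k)$~\cite{Rag18}, and the worst-case
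randomised ratio is $\Theta(\sqrt{\log k})$~\cite{PS23,GR26}. Our bounds in
Theorem~\ref{thm:ultra} extend the classical uniform-metric examples~\cite{KP93,KMV94,MNP06}.
The strengthened triangle inequality in Section~\ref{sec:ultra} is the \emph{small rough angles}
condition of Zolotov~\cite{Zol18}; see also~\cite{DT25}.

\subsection{Organisation}

Section~\ref{sec:prelim} gives the definitions. Sections~\ref{sec:lower} and~\ref{sec:alg} prove
the two sides of Theorem~\ref{intro:main}. Section~\ref{sec:ultra} treats ultrametrics and
snowflakes, Section~\ref{sec:rand} treats randomisation, and Section~\ref{sec:disc} lists what
remains open.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Model.}
The $k$ servers are labelled and may share locations. We assume throughout that they occupy at
least two locations. An input is a sequence of $k$ pairs $(r_t,p_t)\in X\times S$. It is
\emph{perfect} if $r_t\mapsto p_t$ is a minimum-cost perfect matching. An algorithm is
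$(1+\eps)$-consistent if it pays at most $(1+\eps)\OPT$ on perfect inputs, and $R$-robust if it
pays at most $R\cdot\OPT$ on all inputs. Some input has $\OPT>0$, so $R\ge1$. No guarantee has an
additive term. For randomised algorithms, cost means expected cost on a fixed input. The quantities
$R_S,R_S^\rand,\rho_S,\rho_S^\rand$ are infima. The only property of geodesic spaces that we use
is that, for $0\le e\le d(a,b)$, some point is at distance $e$ from $a$ and $d(a,b)-e$ from $b$.

\paragraph{Plausible predictions.}
A collection of pairs $(r_i,p_i)$ is \emph{plausible} if its labels are distinct and
$r_i\mapsto p_i$ is a cheapest matching of these requests to these servers. Subcollections of a
plausible collection are plausible. An \emph{exact hit} is a pair $(s,s)$. Adding an exact hit
with a new label preserves plausibility, because edges $r\to s$ and $s\to p$ can be replaced by
$s\to s$ and $r\to p$ at no extra cost. Hence every plausible collection extends by exact hits to
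a perfect input.

\begin{definition}\label{def:ladder}
For $q\ge1$ and $E>0$, $q$-ladders with slack $E$ are defined by~\eqref{eq:ladder}. Such a ladder
is \emph{realisable} if there are points $r_1,\dots,r_n\in X$ with $\sum_jd(r_j,a_{j-1})\le E$
for which the pairs $(r_j,a_j)$ are plausible. The supremum of $D_n/E$ over realisable $q$-ladders
is $\Lambda_S^*(q)$.
\end{definition}

Both ladder numbers are nondecreasing in $q$. One-step ladders and the gap condition give
\[
q\le\Lambda_S^*(q)\le\Lambda_S(q)\le q+q^2+\dots+q^{k-1}.
\]
The straightness condition says that the nonnegative \emph{defects}
$d(a_{j-1},a_j)-(D_j-D_{j-1})$ sum to at most $E$. It therefore passes to every prefix and, by the
triangle inequality, to every subsequence that starts at $a_0$. It also gives $D_j\ge D_i-E$ for
$j\ge i$.

\paragraph{Baselines.}
We use two known algorithms. The deterministic permutation algorithm is $(2k-1)$-competitive in
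every metric and serves the first request by a nearest server~\cite{KP93,KMV94}. There is a
randomised $O(\log k)$-competitive algorithm on the leaves of any $2$-HST (hierarchically
well-separated tree)~\cite{BBGN14}. A finite ultrametric embeds in a $2$-HST with constant
distortion. Moving each request to a nearest server location turns a ratio $\rho$ for requests in
$S$ into a ratio $2\rho+1$ for arbitrary requests. Hence $\rho_S^\rand=O(\log k)$ when $S$ is
ultrametric.

\section{Lower bound for a given server set}\label{sec:lower}

A \emph{chain} consists of distinct servers $b_0,\dots,b_m$ and points $r_1,\dots,r_m$ such that
the pairs $(r_j,b_j)$ are plausible. Put $g=d(b_0,\cdot)$ and $H_j=\sum_{l\le j}d(r_l,b_l)$. A
chain defines the following inputs, which all begin with the same sequence of exact hits on the
servers outside the chain.
\begin{itemize}
\item The \emph{stopping instance} $P_j$ continues with $(r_1,b_1),\dots,(r_j,b_j)$ and then exact
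hits on $b_0,b_{j+1},\dots,b_m$. It is perfect, and $\OPT(P_j)=H_j$.
\item The \emph{terminal instance} $T$ continues with all $m$ pairs and then $(b_m,b_0)$. It has
$\OPT(T)\le\sum_jd(r_j,b_{j-1})$.
\end{itemize}
The initial hits are a prefix of a perfect input with $\OPT=0$, so a consistent algorithm serves
them at cost zero almost surely. Its free servers are then at the locations of $b_0,\dots,b_m$,
and we name them accordingly. Let $\pi_i$ be the probability that it uses $b_0$ for $r_i$. This
probability is the same on $T$ and on every $P_j$ with $j\ge i$.

\begin{lemma}[stopping constraints]\label{lem:stop}
For $i\le j$ put $\Delta_{ij}=2g(r_i)+\sum_{l\le j}\bigl(g(b_l)-g(r_l)\bigr)-H_j$. Every
$(1+\eps)$-consistent algorithm satisfies
\[
\sum_{i\in I}\pi_i\Delta_{ij}\le\eps H_j\qquad\text{for all }I\subseteq\{1,\dots,j\}.
\]
If the algorithm is deterministic and $\Delta_{jj}>\eps H_j$ for all $j$, then it pays at least
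$g(b_m)$ on $T$.
\end{lemma}

\begin{proof}
An edge $r\to s$ costs at least $g(s)-g(r)$, and the edge $r_i\to b_0$ exceeds this bound by
$2g(r_i)$. Summing over the edges, an execution on $P_j$ that uses $b_0$ for $r_i$ costs at least
$H_j+\Delta_{ij}$. These events are disjoint, and every execution costs at least $H_j$. This
proves the inequality. In the deterministic case it forces every $\pi_j$ to vanish, so the last
request of $T$ must use $b_0$.
\end{proof}

Now suppose that $X$ is geodesic. Take a $q$-ladder, scale it so that $E=1$, and assume
$D_n\ge3$. Put $b_0=a_0$. For as long as one exists, let $b_j$ be the first server after $b_{j-1}$
on the ladder with $g(b_j)\ge g(b_{j-1})+3$. Let $b_m$ be the last server chosen, and write
$G_j=g(b_j)$. The predecessor of $b_j$ on the ladder has $g<G_{j-1}+3$. Therefore
\begin{equation}\label{eq:thin}
G_{j-1}+3\le G_j\le q\,(G_{j-1}+4),\qquad G_m>D_n-3.
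\end{equation}
Put
\[
\ell_j=d(b_{j-1},b_j),\qquad\delta_j=\ell_j-(G_j-G_{j-1}),\qquad
\gamma_j=\delta_{j-1}+\delta_j,
\]
with $\delta_0=0$. Then $\delta_j\ge0$ and $\sum_j\delta_j\le1$. In particular
$\gamma_j\le1<3\le\ell_j$ and $\sum_j\gamma_j\le2$.

\begin{lemma}[straightening]\label{lem:straight}
Choose any $e_j\in[\gamma_j,\ell_j]$ with $e_1\ge3$. Let $r_j$ be at distance $e_j$ from $b_{j-1}$
and at distance $h_j=\ell_j-e_j$ from $b_j$. These points and servers form a chain. With
$w_i=G_{i-1}+e_i-1$, it satisfies
\[
H_j<G_j,\qquad g(r_i)\ge w_i,\qquad\Delta_{ij}\ge2w_i\quad(i\le j).
\]
\end{lemma}

\begin{proof}
The triangle inequality gives
\begin{equation}\label{eq:gr}
G_{i-1}+e_i-\delta_i=G_i-h_i\le g(r_i)\le G_{i-1}+e_i.
\end{equation}
Put $f_i=\sum_{u\le i}(\ell_u-\gamma_u)$. We claim that $d(r_i,b_l)\ge h_i+f_l-f_i$ for all
$i,l\ge1$. For $l=i$ this is an equality. For $l<i$ the right side is at most
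$h_i-(\ell_i-\gamma_i)\le0$. For $l>i$,
\[
d(r_i,b_l)\ge G_l-G_{i-1}-e_i
=h_i+\sum_{u=i+1}^l\ell_u-\sum_{u=i}^l\delta_u\ge h_i+f_l-f_i,
\]
since $\sum_{u=i+1}^l\gamma_u\ge\sum_{u=i}^l\delta_u$. Sum the claim over any matching of
$r_1,\dots,r_m$ to $b_1,\dots,b_m$. The $f$-terms cancel, so the matching costs at least
$\sum_ih_i$. This proves plausibility.

Next, $H_j\le G_j+1-e_1<G_j$, and $g(r_i)\ge w_i$ by~\eqref{eq:gr}. Also by~\eqref{eq:gr},
\[
g(b_l)-g(r_l)\ge h_l-\delta_l,\qquad
g(b_i)+g(r_i)\ge h_i+2(G_{i-1}+e_i-\delta_i).
\]
Sum the first inequality over $l\le j$ with $l\ne i$, and add the second. This gives
$\Delta_{ij}\ge2(G_{i-1}+e_i)-2\sum_l\delta_l\ge2w_i$.
\end{proof}

\begin{theorem}[geodesic spaces]\label{thm:geodesic}
If $X$ is geodesic and $0<\eps\le1$, then $R_S(1+\eps)\ge\Lambda_S(2/\eps-1)/20$.
\end{theorem}

\begin{proof}
Put $Q=2/\eps\ge2$ and $q=Q-1$. Fix a $q$-ladder with $E=1$ and a deterministic
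$(1+\eps)$-consistent, $R$-robust algorithm. We show that $D_n\le20R$. We may assume $D_n\ge3$ and
use the construction above.

Call $j$ \emph{critical} if $G_j>Q(G_{j-1}-1)$. The index $1$ is critical. By~\eqref{eq:thin}, a
critical index has $G_{j-1}<4q+Q<5Q$. If $j\ge3$ is critical, then $G_{j-1}\ge6$, so $G_j>5Q$ and
no later index is critical. Hence at most three indices are critical.

Set $e_j=\min\{\ell_j,5\}$ for critical $j$, and $e_j=\gamma_j$ otherwise. Then $e_1\ge3$ and
$\OPT(T)\le\sum_je_j\le17$. We check that $Qw_j\ge G_j$ for every $j$. For noncritical $j$ this
follows from the definition. If $e_j=5$, then $w_j=G_{j-1}+4$ and~\eqref{eq:thin} applies. If
$e_j=\ell_j$, then $w_j\ge G_j-1\ge G_j/2$.

Lemma~\ref{lem:straight} now gives $\Delta_{jj}\ge2w_j\ge\eps G_j>\eps H_j$. By
Lemma~\ref{lem:stop}, $17R\ge G_m>D_n-3$. Since $R\ge1$, the claim follows.
\end{proof}

In a general space we cannot move the requests. Instead we discard the bottom of the ladder.

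\begin{theorem}[arbitrary spaces]\label{thm:arbitrary}
In every metric space and for $0<\eps\le1$, $R_S(1+\eps)\ge\eps^2\Lambda^*_S(2/\eps-1)/16$.
\end{theorem}

\begin{proof}
Keep $Q$, $q$ and $R$ as above. Fix a $q$-ladder with $E=1$, realised by $r_1,\dots,r_n$. We show
that $D_n\le4Q^2R$, so we may assume $D_n>4Q^2$. Let $i$ be the first index with $D_i\ge4Q$. Then
$D_i\le q(4Q+1)\le4Q^2-1$, and so $i<n$.

Use the chain with servers $a_0,a_{i+1},\dots,a_n$ and points $r_{i+1},\dots,r_n$, keeping these
indices. It has $\OPT(T)\le D_i+1\le4Q^2$. For $j>i$, straightness and
$\sum_ld(r_l,a_{l-1})\le1$ give
\[
H_j\le D_j-D_i+2,\qquad g(r_j)\ge D_{j-1}-1,\qquad
\sum_{i<l\le j}\bigl(D_l-g(r_l)\bigr)\ge D_j-D_i-1.
\]
Hence $\Delta_{jj}\ge2D_{j-1}-5$. Since $D_{j-1}\ge D_i-1\ge4Q-1$,
\[
\Delta_{jj}/\eps\ge qD_{j-1}+D_{j-1}-\tfrac52Q\ge q(D_{j-1}+1)\ge D_j>H_j.
\]
By Lemma~\ref{lem:stop}, the algorithm pays at least $D_n$ on $T$.
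\end{proof}

\section{The deterministic algorithm}\label{sec:alg}

\paragraph{Paths and moves.}
All our algorithms simulate a prediction-free baseline. Let $y_t$ be the server that the baseline
assigns to $r_t$, and put
\[
e_t=d(r_t,y_t),\qquad h_t=d(r_t,p_t),\qquad\ell_t=d(y_t,p_t)\le e_t+h_t.
\]
Let $c_t$ be our cost on request $t$. Write $Y_t$ and $H_t$ for the prefix sums of $e_t$ and $h_t$,
and put $Y=Y_k$ and $H=H_k$. For a set $J$ of requests, $e(J),h(J),\ell(J),c(J)$ denote sums over
$J$.

We maintain a directed graph on $S$, initially without arcs. Request $t$ adds an arc $y_t\to p_t$
of length $\ell_t$, which we identify with $t$. An algorithm may \emph{freeze} the graph, after
which no arcs are added. It must do so, at the latest, when a predicted label repeats. Thus all
components are directed paths or cycles, where an isolated vertex is a path and a loop is a cycle.

We maintain exactly one free server on each path and none on any cycle. For a path $U$, let $U^-$
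and $U^+$ be the sequences of arcs before and after its free server. Let $\phi(U)$ and $\psi(U)$
be the distances in $X$ from that server to the first and last vertex of $U$.

When request $t$ arrives, $y_t$ is the last vertex of a path $U$. Unless the graph is frozen,
$p_t$ is the first vertex of a path $V$. If $U\ne V$, the new arc joins them into a path $W$.
There are four moves.
\begin{itemize}
\item \emph{Forward} ($U\ne V$): use the free server of $V$. Then $W^-=U^-$ and
$W^+=(U^+,t,V^-,V^+)$.
\item \emph{Backward} ($U\ne V$): use the free server of $U$. Then $W^-=(U^-,U^+,t,V^-)$ and
$W^+=V^+$.
\item \emph{Closing} ($U=V$): use the free server of $U$. The path becomes a cycle.
\item \emph{Frozen}: use the free server of $U$, and remove $U$ from the graph.
\end{itemize}
The only choice of server is between the first two. The triangle inequality gives
\begin{align}
c_t&\le h_t+\phi(V)&&\text{(forward, closing)},\label{eq:fw}\\
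c_t&\le e_t+\psi(U)&&\text{(backward, closing, frozen)},\label{eq:bw}\\
c_t+\phi(W)&\le\phi(U)+\phi(V)+h_t+2\bigl(e_t+\psi(U)\bigr)&&\text{(backward)}.\label{eq:excess}
\end{align}
The last line uses $\phi(W)\le\phi(U)+\psi(U)+\ell_t+\phi(V)$.

Let $J$ be a nonempty run of consecutive arcs of a path, from $a$ to $a'$. Its \emph{rotation}
matches the request of the first arc to $a'$ and every other request of $J$ to its baseline
server. The rotation uses exactly the servers predicted in $J$, and it costs at most
$d(a,a')+e(J)$.

\paragraph{The algorithm.}
The algorithm $\Lad$ freezes the graph, before adding arc $t$, if the first $t$ pairs are not
plausible. Each path $U$ has a budget $\beta(U)\ge0$, initially zero. When the graph is not frozen
and $U\ne V$, put
\[
z_t=\eps h_t-2\bigl(e_t+\psi(U)\bigr).
\]
\begin{enumerate}
\item If $\beta(V)+z_t\ge0$, move backward and set $\beta(W)=\beta(U)+\beta(V)+z_t$.
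\item Otherwise move forward and set $\beta(W)=\beta(U)$.
\end{enumerate}
The test does not draw on $\beta(U)$, which is kept for requests that extend the path at its
start. Apart from the baseline, the algorithm runs in polynomial time, and it never computes a
ladder.

\begin{lemma}[consistency]\label{lem:cons}
At all times, every path $U$ satisfies
\[
c(U^-)+\phi(U)+\beta(U)\le(1+\eps)h(U^-),\qquad c(U^+)\le(1+\eps)h(U^+).
\]
The algorithm $\Lad$ is $(1+\eps)$-consistent.
\end{lemma}

\begin{proof}
We use induction on the moves. After a forward move, the first inequality for $W$ is the one for
$U$. The second follows from~\eqref{eq:fw} and the inequalities for $U^+$, $V^-$ and $V^+$. After
a backward move, the second inequality for $W$ is the one for $V$. By~\eqref{eq:excess},
\[
c_t+\phi(W)+\beta(W)\le\phi(U)+\beta(U)+\phi(V)+\beta(V)+(1+\eps)h_t.
\]
Adding the inequalities for $U^-$, $U^+$ and $V^-$ gives the first.

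When a cycle $C$ closes, \eqref{eq:fw} and the two inequalities give $c(C)\le(1+\eps)h(C)$. On a
perfect input the graph is never frozen and ends as a union of cycles, and $H=\OPT$.
\end{proof}

For an arc $j$ in a run $J$, put
$\pre_J(j)=e_j+\sum_{i\in J\text{ before }j}(\ell_i+e_i)$, where the order is that of the path.
Extending $J$ does not decrease this quantity.

\begin{lemma}[no large gap]\label{lem:gap}
At all times, every path $U$ satisfies
\[
\eps h_j\le\beta(U)+2\pre_{U^-}(j)\quad(j\in U^-),\qquad
\eps h_j\le2\pre_{U^+}(j)\quad(j\in U^+).
\]
\end{lemma}

\begin{proof}
Assume the inequalities for $U$ and $V$ before they are joined, and put $J=(U^+,t,V^-)$. We claim
that
\begin{equation}\label{eq:key}
\eps h_j\le\beta(V)+z_t+2\pre_J(j)\qquad(j=t\text{ or }j\in V^-).
\end{equation}
Note that $\psi(U)\le\ell(U^+)$. For $j=t$, we have
$\eps h_t=z_t+2(e_t+\psi(U))\le z_t+2\pre_J(t)$. For $j\in V^-$, combine the inequality for $V^-$
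with
\[
2\pre_J(j)-2\pre_{V^-}(j)\ge2\bigl(e_t+\psi(U)\bigr)\ge-z_t.
\]

After a forward move, $J\subseteq W^+$ and $\beta(V)+z_t<0$, so~\eqref{eq:key} gives the required
bound for $t$ and $V^-$. The arcs of $U^-$, $U^+$ and $V^+$ keep their bounds. After a backward
move, $J\subseteq W^-$ and $\beta(W)\ge\max\{\beta(U),\beta(V)+z_t\}\ge0$. Again \eqref{eq:key}
covers $t$ and $V^-$, and the old bounds imply the new ones for all other arcs.
\end{proof}

\begin{theorem}[robustness]\label{thm:upper}
In every metric space, for $0<\eps\le1$ and every input,
$\cost(\Lad)\le10\,\Lambda_S^*(2/\eps+1)\,Y$. Consequently,
\[
R_S(1+\eps)\le10\rho_S\Lambda_S^*(2/\eps+1),\qquad
R_S^\rand(1+\eps)\le10\rho_S^\rand\Lambda_S^*(2/\eps+1).
\]
\end{theorem}

\begin{proof}
Put $\Lambda=\Lambda^*_S(2/\eps+1)\ge3$. Consider a path $U$ at any time, with $U^+$ nonempty. Let
$a_0,\dots,a_n$ be the vertices of $U^+$, renumber its arcs $1,\dots,n$ along the path, and put
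$D_j=d(a_0,a_j)$ and $e=e(U^+)$.

\emph{The run $U^+$ is a ladder.} Its pairs are plausible, so comparison with the rotation gives
$h(U^+)\le D_n+e$. Hence $\ell(U^+)\le D_n+2e$. Straightness passes to prefixes, so
$\pre_{U^+}(j)\le D_{j-1}+3e$. By Lemma~\ref{lem:gap},
\[
D_j\le D_{j-1}+e_j+h_j\le(2/\eps+1)(D_{j-1}+3e).
\]
Thus $a_0,\dots,a_n$ is a $(2/\eps+1)$-ladder with any slack $E>3e$, and its own requests realise
it. It follows that $\psi(U)=D_n\le3\Lambda e$. By Lemma~\ref{lem:cons},
\begin{equation}\label{eq:tail}
c(U^+)+\psi(U)\le2(D_n+e)+D_n\le10\Lambda\,e(U^+).
\end{equation}
The resulting bound is trivial when $U^+$ is empty.

\emph{Summation.} Every path satisfies $c(U^-)\le10\Lambda\,e(U^-)$. A forward move preserves this
because $W^-=U^-$. A backward move preserves it by~\eqref{eq:bw} and~\eqref{eq:tail}. At a closing
or frozen move, the same inequalities give $c(U)+c_t\le10\Lambda(e(U)+e_t)$. No path remains after
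request $k$, so the sets $U\cup\{t\}$ at these moves partition the requests. Summing proves the
cost bound.

This bound and Lemma~\ref{lem:cons} hold for every execution of the baseline. Taking baselines
with ratio arbitrarily close to $\rho_S$ or $\rho_S^\rand$ gives the two consequences.
\end{proof}

\section{Ultrametrics and snowflakes}\label{sec:ultra}

For $0\le\alpha<1$, the set $S$ satisfies $\mathrm{SRA}(\alpha)$ if, for all $x,y,z\in S$,
\[
d(x,z)\le\max\{d(x,y),d(y,z)\}+\alpha\min\{d(x,y),d(y,z)\}.
\]
Ultrametrics are the case $\alpha=0$. A snowflake with exponent $p$ satisfies
$\mathrm{SRA}(2^p-1)$, since concavity gives $(A+B)^p-A^p\le(2^p-1)B^p$ for $A\ge B\ge0$.

\begin{theorem}[short ladders]\label{thm:sra}
If $S$ satisfies $\mathrm{SRA}(\alpha)$, then $\Lambda_S(q)\le2q/(1-\alpha)$. Hence, for
$0<\eps\le1$ and any ambient space,
\[
R_S(1+\eps)\le\frac{60\,\rho_S}{(1-\alpha)\eps},\qquad
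R_S^\rand(1+\eps)\le\frac{60\,\rho_S^\rand}{(1-\alpha)\eps}.
\]
\end{theorem}

\begin{proof}
Take a $q$-ladder with $E=1$. Let step $j$ be a longest step, of length $M$, and let $\sigma$ be
the total length of the other steps. Start from step $j$ and attach adjacent steps one at a time.
The SRA condition gives $D_n\le M+\alpha\sigma$. Straightness gives $M+\sigma\le D_n+1$, so
$\sigma\le1/(1-\alpha)$. The gap condition at $j$ now yields
\[
D_n\le q(D_{j-1}+1)+d(a_j,a_n)\le q(\sigma+1)\le2q/(1-\alpha).
\]
Apply Theorem~\ref{thm:upper}, using $2/\eps+1\le3/\eps$.
\end{proof}

With the baselines of Section~\ref{sec:prelim}, this proves the upper bounds in
Theorem~\ref{intro:ultra}. The next construction shows that the two factors must be multiplied.

\begin{theorem}[ultrametric lower bounds]\label{thm:ultra}
Let $k\ge2$ and $0<\eps\le1/2$. Some ultrametric space with $k$ servers has
$R_S(1+\eps)\ge(k-1)/\eps$, and some has $R_S^\rand(1+\eps)\ge(\ln k)/(2\eps)$.
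\end{theorem}

\begin{proof}
Put $m=k-1$. Take points $o,s_1,\dots,s_m$ at mutual distance $1$, and a point $z$ at distance
$L\ge1$ from all of them. The servers are $s_1,\dots,s_m,z$. The input starts with $(o,z)$ and
exact hits on $m-1$ of the $s_i$. It has two possible endings. An exact hit on the remaining $s_i$
gives a perfect input with $\OPT=L$. A request at $z$ gives $\OPT=1$, and the algorithm then pays
at least $2L$ in total if it has already used $z$. If $z$ is still free after $t$ requests, where
$1\le t\le m$, then $t$ of the $s_i$ have been used but only $t-1$ have been requested.

\emph{Deterministic algorithms.} Let $L=m/(2\eps)$. While $z$ is free, request a used $s_i$ that
has not yet been requested. If $z$ were free after $m$ requests, the total cost with the perfect
ending would be $m+L>(1+\eps)L$. So $z$ has been used, and the other ending gives ratio at least
$2L$.

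\emph{Randomised algorithms.} Let $\kappa=\sum_{i=1}^m1/i\ge\ln k$ and $L=\kappa/(2\eps)$.
Request the $s_i$ in uniformly random order, and let $\pi$ be the probability that $z$ is free
after $m$ requests. Consider the perfect input. Given any history in which $z$ is free after $t$
requests, the next request is at a used server with probability at least $1/(m-t+1)$. The expected
number of requests with positive cost is therefore at least $1+\pi\kappa$. One of them costs $L$
and the others cost $1$. Consistency gives $\pi\kappa\le\eps L$, so $\pi\le1/2$. With the other
ending the expected cost is at least $L$, and this holds for some fixed order.
\end{proof}

\begin{remark}\label{rem:rho}
In the deterministic example, $\Lambda_S(2/\eps+1)\le6/\eps$ and $\rho_S\le2k-1$. The upper bounds
in Theorem~\ref{intro:main} are thus attained up to an absolute constant. This remains true after
an isometric embedding of the example in the geodesic space $\ell_\infty$.
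\end{remark}

\subsection{Inexact predictions}

Recall that $\eta=H-\OPT$ for inputs with distinct predicted labels, and that slope $s$ means
$\cost\le(1+\eps)\OPT+s\eta$ on these inputs.

\begin{theorem}[slope below two]\label{thm:slopelb}
Let $k\ge2$, $0<\theta\le1$ and $0<\eps\le\theta^2/4$. In some ultrametric space with $k$ servers,
every deterministic algorithm with slope $2-\theta$ has robustness at least
$(\theta/(2\eps))^{k-1}$.
\end{theorem}

\begin{proof}
Put $\lambda=\theta/(2\eps)\ge2/\theta$. Take points $o,a_0,\dots,a_{k-1}$, where $a_j$ is at
distance $\lambda^j$ from every earlier point. This is an ultrametric. The servers are the $a_j$.
Issue $(o,a_1),(a_1,a_2),\dots,(a_{k-2},a_{k-1})$.

Suppose that the algorithm first departs from the prediction at request $j$. Stop there and
complete the input with exact hits on $a_0,a_{j+1},\dots,a_{k-1}$. Every request is at distance at
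least $\lambda^j$ from $a_j$, and matching $o$ to $a_j$ leaves a matching of cost zero. Hence
$\OPT=\lambda^j$ and
\[
\eta=\sum_{1\le i<j}\lambda^i\le\frac{\lambda^{j-1}}{1-\theta/2}.
\]
The algorithm pays $\eta$ before request $j$, at least $\lambda^{j-1}$ on request $j$, and at
least $\lambda^j$ when it later uses $a_j$. Its guarantee therefore requires
$\lambda^{j-1}\le\eps\lambda^j+(1-\theta)\eta$. Since $\eps\lambda=\theta/2$, this gives
$(1-\theta/2)^2\le1-\theta$, which is false.

So the algorithm follows all $k-1$ predictions. A last request at $a_{k-1}$ costs it
$\lambda^{k-1}$, while $\OPT=1$.
\end{proof}

\begin{theorem}[slope $2+\eps$]\label{thm:slopeub}
If $X$ is ultrametric and $0<\eps\le1$, there is a deterministic algorithm with slope $2+\eps$ and
robustness $10k^2/\eps$.
\end{theorem}

\begin{proof}
Use the moves of Section~\ref{sec:alg} with the permutation baseline, and freeze only when a label
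repeats. Let $M(J)$ be the largest arc length in a run $J$, with $M(\emptyset)=0$. The ends of $J$
are at distance at most $M(J)$. When there is a choice, move backward if and only if
\[
4Y_t\le\eps H_t\qquad\text{and}\qquad M(U^+)\le\max\{\ell_t,M(V^-)\}.
\]

\emph{Slope.} Assume that the labels are distinct, and use the potential $\sum_UM(U^-)$, summed
over paths. A forward or closing move has amortised cost at most $h_t$ by~\eqref{eq:fw}. A
backward move raises the potential by at most $\ell_t$, by the second condition. Hence,
by~\eqref{eq:bw},
\begin{equation}\label{eq:slope}
\cost\le H+\sum_{t\text{ backward}}\bigl(2e_t+M(U^+)\bigr).
\end{equation}
If no move is backward, we are done. Otherwise let $\tau$ be the last backward move. Take the graph
just after $\tau$ and delete the arc that closed each cycle. Let $\mathcal P$ be the set of
resulting paths with at least one arc.

Call the last of the longest arcs of a run its \emph{leader}. Charge each nonzero term $M(U^+)$
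in~\eqref{eq:slope} to the leader of $U^+$. After the move, this arc is followed on its path by an
arc that is at least as long. It is therefore never again the leader of a final segment of a path.
So no arc is charged twice, and the leader of each $P\in\mathcal P$ is not charged at all. Thus
\[
\sum_{t\text{ backward}}M(U^+)\le\sum_{P\in\mathcal P}\bigl(\ell(P)-M(P)\bigr)
\le2Y_\tau+\sum_{P\in\mathcal P}\bigl(h(P)-e(P)-M(P)\bigr).
\]
Replacing the predicted edges of every $P$ by its rotation gives a perfect matching and saves at
least the last sum. That sum is therefore at most $\eta$. By~\eqref{eq:slope},
\[
\cost\le H+4Y_\tau+\eta\le(1+\eps)H+\eta=(1+\eps)\OPT+(2+\eps)\eta.
\]

\emph{Robustness.} We claim that $M(U^+)\le5Y/\eps$ for every path at all times. Only a forward
move puts new arcs after a free server, namely $t$ and the arcs of $V^-$. If the first condition
fails at that move, every existing arc has length at most $H_t+Y_t\le5Y/\eps$. If the second
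fails, the new arcs are shorter than $M(U^+)$. This proves the claim. A forward move costs at most
$\max\{e_t,M(W^+)\}$, and any other move at most $\max\{e_t,M(U^+)\}$. The total is at most
$5kY/\eps\le(10k^2/\eps)\OPT$.
\end{proof}

\section{Randomisation}\label{sec:rand}

A randomised algorithm can use the bottom server of a ladder with a small probability at each
scale. The next proof bounds this probability.

\begin{theorem}[randomised ladder bound]\label{thm:randladder}
If $X$ is geodesic, $\eps>0$ and $q\ge1$, then
$R_S^\rand(1+\eps)\ge\frac1{13}\min\{\Lambda_S(q),2^{1/(5\eps q)}\}$.
\end{theorem}

\begin{proof}
Fix a $(1+\eps)$-consistent, $R$-robust algorithm and a $q$-ladder with $E=1$. We may assume
$D_n\ge3$. Apply Lemma~\ref{lem:straight} with $e_1=3$ and $e_j=\gamma_j$ for $j\ge2$. Then
$\OPT(T)\le5$ and $w_j\ge2$ for all $j$. By~\eqref{eq:thin}, $H_j<G_j\le q(w_j+5)$.

For $s\ge1$ let $I_s=\{i:2^s\le w_i<2^{s+1}\}$. If $I_s$ is nonempty, Lemma~\ref{lem:stop} with
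$j=\max I_s$ gives
\[
\sum_{i\in I_s}\pi_i\le\frac{\eps q(2^{s+1}+5)}{2^{s+1}}\le\frac94\eps q.
\]
Put $N=\lfloor1/(5\eps q)\rfloor$. The sets $I_1,\dots,I_N$ have total probability less than
$1/2$. In every other execution on $T$, the server $b_0$ is used either by a request $r_i$ with
$g(r_i)\ge w_i\ge2^{N+1}$, or by the last request at cost $G_m>D_n-3$. Hence
$10R\ge\min\{2^{N+1},D_n-3\}$, and so $13R\ge\min\{2^{1/(5\eps q)},D_n\}$.
\end{proof}

Since ladders are the only deterministic obstruction, this limits the gain from randomisation on
every server set.

\begin{corollary}[derandomisation]
Let $X$ be geodesic, and suppose that $S$ admits a randomised $(1+\eps)$-consistent, $R$-robust
algorithm. If $\eps'=15\eps\log_2(14R)\le1$, then $R_S(1+\eps')\le130\rho_SR$.
\end{corollary}

\begin{proof}
For $q=3/\eps'$ we have $2^{1/(5\eps q)}=14R$, so Theorem~\ref{thm:randladder} forces
$\Lambda_S(q)\le13R$. Now apply Theorem~\ref{thm:upper}, using $2/\eps'+1\le q$.
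\end{proof}

We finish with the worst server set of a fixed size.

\begin{theorem}[randomised leading coefficient]\label{thm:constant}
For $k\ge2$ and $0<\eps<2/k$,
\[
R_k^{\rand,\R}(1+\eps)\ge(2/k)^k\eps^{1-k}-1/k.
\]
For fixed $k$ and $\eps\downarrow0$, $R_k^\rand(1+\eps)\le((2/k)^k+o(1))\,\eps^{1-k}$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} We use the geometric chain of~\cite{Ali26} with the ratio
$\lambda=2/(k\eps)>1$. Put $b_0=0$, and put $b_j=\lambda^j$ and $r_j=\lambda^{j-1}$ for
$1\le j<k$. All predicted edges point to the right, so the pairs are plausible. Here
$H_j=\lambda^j-1$ and $\Delta_{jj}=2\lambda^{j-1}$. Lemma~\ref{lem:stop} gives
$\pi_j\le\eps\lambda/2=1/k$. With probability at least $1/k$, the server $b_0$ is left for the
last request of $T$. The cost is then at least $H_{k-1}+\lambda^{k-1}=2\lambda^{k-1}-1$. Since
$\OPT(T)=1$, the bound follows.

\emph{The algorithm.} Fix $\zeta\in(0,1)$, let $\eps\le1$, and put $Q=2/((1-\zeta)\eps)$. Use the
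moves of Section~\ref{sec:alg} with the permutation baseline, so that $e_1\le\OPT$ and
$Y\le(2k-1)\OPT$. Freeze only when a label repeats. Put
\[
x_t=H_{t-1}+Y_t,\qquad\mu_t=\frac{h_t}{Qx_t},
\]
with $\mu_t=1$ if $x_t=0$. These numbers depend only on the input, and $e_t+\psi(U)\le x_t$ in
every execution. Draw $\xi$ uniformly from $(0,1)$, and let $\tau$ be the first $t$, if any, with
$\mu_1+\dots+\mu_t\ge\xi$. When there is a choice, move backward if and only if
\[
t=\tau\qquad\text{or}\qquad2k\bigl(e_t+\psi(U)\bigr)\le\zeta\eps H_t.
\]

\emph{Consistency.} On a perfect input, \eqref{eq:fw} and~\eqref{eq:excess}, with the potential
$\sum_U\phi(U)$, give
\[
\cost\le H+\sum_{t\text{ backward}}2\bigl(e_t+\psi(U)\bigr).
\]
Moves satisfying the second condition contribute at most $\zeta\eps H$ to the sum. The move at
$\tau$ contributes at most $\sum_t2\mu_tx_t\le(1-\zeta)\eps H$ in expectation.

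\emph{Robustness.} Let $\Psi$ be the current maximum of $\psi$ over all paths, which is initially
zero. A move that is not forward costs at most $Y+\Psi$ and does not increase $\Psi$. At a forward
move, both $c_t$ and $\psi(W)$ are at most $H_t+Y$, and $H_t<2k(Y+\Psi)/(\zeta\eps)$ with $\Psi$
taken before the move. By induction, an execution with $f$ forward moves costs
$O_{k,\zeta}(\eps^{-f})\OPT$.

The last move is never forward, since only one path remains. Let $F$ be the event that the first
$k-1$ moves are all forward. Outside $F$, the cost is $O_{k,\zeta}(\eps^{2-k})\OPT$. Suppose that
$\Pr(F)>0$. On $F$ we have $\xi>\sum_{t<k}\mu_t$, so
\[
0<\Pr(F)\le1-\sum_{t<k}\mu_t.
\]
In particular, $\mu_t<1$ and $x_t>0$ for $t<k$. On $F$, every free server stays at the start of its
path. The algorithm thus follows the first $k-1$ predictions and pays at most $2H_{k-1}+Y$. We
have $H_1=Q\mu_1e_1$ and $H_t=H_{t-1}+Q\mu_t(H_{t-1}+Y_t)$ for $t<k$. Induction gives
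\[
H_{k-1}\le\bigl(Q^{k-1}\mu_1\cdots\mu_{k-1}+O_k(Q^{k-2})\bigr)\OPT.
\]
By the AM--GM inequality, $\mu_1\cdots\mu_{k-1}(1-\sum_{t<k}\mu_t)\le k^{-k}$. On every input,
therefore,
\[
\mathbb E[\cost]\le\bigl(2Q^{k-1}k^{-k}+O_{k,\zeta}(\eps^{2-k})\bigr)\OPT.
\]
Hence $\limsup_{\eps\downarrow0}\eps^{k-1}R_k^\rand(1+\eps)\le(2/k)^k(1-\zeta)^{1-k}$. Let
$\zeta\downarrow0$.
\end{proof}

\section{Discussion and open problems}\label{sec:disc}

\paragraph{Summary of bounds.}
Up to the losses in Theorem~\ref{intro:main}, a server set is hard for deterministic algorithms
exactly when it contains an approximate copy of a chain of the kind used in~\cite{Ali26}. Many
distance scales alone are not enough, as ultrametrics show. They become enough when the cost must
also have slope below $2$ in the prediction error.

\paragraph{Open problems.}
\begin{itemize}
\item \emph{The prediction-free factor.} For which server sets is the factor $\rho_S$ in
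Theorem~\ref{intro:main} needed? When $\Lambda_S^*$ is unbounded but $O(k)$, our bounds need not
decide whether the robustness is $\omega(k)$.
\item \emph{Randomised algorithms.} Is there a geometric parameter that determines $R_S^\rand$ as
closely as the ladder number determines $R_S$?
\item \emph{The slope threshold.} Can robustness $O(k/\eps)$ be attained with slope $2+\eps$ on
ultrametrics? What is the threshold for a snowflake with exponent $p$?
\end{itemize}

\begin{thebibliography}{99}\small

\bibitem{Ali26} Z.~Ali. The price of near-perfect consistency in online metric matching with
predictions. arXiv:2608.08653, 2026.

\bibitem{ACEPS23} A.~Antoniadis, C.~Coester, M.~Eli\'a\v{s}, A.~Polak and B.~Simon. Online metric
algorithms with untrusted predictions. \emph{ACM Trans. Algorithms} 19(2), 2023.

\bibitem{BBGN14} N.~Bansal, N.~Buchbinder, A.~Gupta and J.~Naor. A randomized
$O(\log^2k)$-competitive algorithm for metric bipartite matching. \emph{Algorithmica}
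68(2):390--403, 2014.

\bibitem{BP25} Z.~Benomar and V.~Perchet. On tradeoffs in learning-augmented algorithms.
arXiv:2501.12770, 2025.

\bibitem{CLWX26} Z.~Chen, Y.~Liang, X.~Wang and J.~Xin. Optimal consistency--robustness tradeoffs
for the learning-augmented $k$-server problem. arXiv:2612.31462, 2026.

\bibitem{CSW23} N.~Christianson, J.~Shen and A.~Wierman. Optimal robustness-consistency tradeoffs
for learning-augmented metrical task systems. In \emph{AISTATS}, 2023.

\bibitem{DT25} E.~Durand-Cartagena and J.~T.~Tyson. Metric spaces with small rough angles and the
rectifiability of rough self-contracting curves. arXiv:2504.03362, 2025.

\bibitem{GR26} P.~Gor and S.~Roy. Optimal online metric matching on the line. arXiv:2612.47451.

\bibitem{GL12} A.~Gupta and K.~Lewi. The online metric matching problem for doubling metrics. In
\emph{ICALP}, pages 424--435, 2012.

\bibitem{KP93} B.~Kalyanasundaram and K.~Pruhs. Online weighted matching. \emph{J. Algorithms}
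14(3):478--488, 1993.

\bibitem{KMV94} S.~Khuller, S.~G.~Mitchell and V.~V.~Vazirani. On-line algorithms for weighted
bipartite matching and stable marriages. \emph{Theoret. Comput. Sci.} 127(2):255--267, 1994.

\bibitem{MNP06} A.~Meyerson, A.~Nanavati and L.~Poplawski. Randomized online algorithms for
minimum metric bipartite matching. In \emph{SODA}, pages 954--959, 2006.

\bibitem{NR17} K.~Nayyar and S.~Raghvendra. An input sensitive online algorithm for the metric
bipartite matching problem. In \emph{FOCS}, pages 505--515, 2017.

\bibitem{PS23} E.~Peserico and M.~Scquizzato. Matching on the line admits no
$o(\sqrt{\log n})$-competitive algorithm. \emph{ACM Trans. Algorithms} 19(3), 2023.

\bibitem{Rag18} S.~Raghvendra. Optimal analysis of an online algorithm for the bipartite matching
problem on a line. In \emph{SoCG}, pages 67:1--67:14, 2018.

\bibitem{Zol18} V.~Zolotov. Sets with small angles in self-contracted curves. arXiv:1804.00234,
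2018.

\end{thebibliography}
\end{document}
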